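\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hnorm}[1]{\lVert #1\rVert_{\mathcal{H}_\infty}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SR}{SR}
\DeclareMathOperator{\AR}{AR}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{The Loss of Stability Margin in\\ Adversarially Robust State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
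Adversarial training is usually understood as a form of regularization, so a state estimator trained against $\ell^2$-bounded sensor attacks might be expected to be robust in the classical sense as well. Zhang, Lee, Hassani and Matni left open whether their adversarially robust Kalman filter has such a guarantee. We determine how much gain adversarial training can add. Consider linear estimators of the $n$-dimensional state of a linear Gaussian system from $N+1$ measurements. Every estimator on the robustness-accuracy Pareto boundary has at most $\frac{\sqrt2}{\pi}\ln n+2$ times the Lipschitz constant of the Kalman estimator, and at most $\sqrt{N+1}\,(\frac{\sqrt2}{\pi}\ln n+2)$ times its $\Hinf$ gain. Nonstationary examples attain both bounds up to a factor $\sqrt2+o(1)$ as $n\to\infty$. The factor $\sqrt N$ persists for stable stationary systems with three states. At infinite horizon, the adversarially optimal filter is therefore not guaranteed any fraction of the Kalman filter's small-gain stability margin. We also find the price of restoring the margin for stationary systems at infinite horizon. For $M\ge2$, retaining a fraction $1/M$ of it raises the optimal adversarial risk by a relative amount of at most $6/M$ in every dimension, and of $\Theta(M^{-2})$ in the worst case for each fixed $n\ge3$.
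\end{abstract}

\section{Introduction}

Adversarial training replaces the loss on each sample by its maximum over a ball of input perturbations \cite{madry}. In linear models it is known to act as a regularizer: it shrinks the parameters, giving up some nominal accuracy for lower sensitivity \cite{javanmard,ribeiro}. Zhang, Lee, Hassani and Matni \cite{zhang} brought this approach to state estimation. Their adversarially robust Kalman filter minimizes the expected squared error against an adversary who sees the realized trajectory and then perturbs the measurements within an $\ell^2$ ball. They interpret the result as an implicitly regularized estimator, and show in simulation that it can reject sinusoidal sensor drift better than the Kalman filter. They also point out that mixed $\mathcal H_2/\Hinf$ designs guarantee stability under dynamic uncertainty, and leave similar guarantees for their own filter as an open problem.

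In this paper, we determine how strong such guarantees can be. Both the amplification of sinusoidal drift and the small-gain stability margin of a filter are governed by its $\Hinf$ gain. We compare this gain before and after adversarial training, taking the Kalman filter of the same system as the baseline. All estimators considered are linear.

We make the following contributions.
\begin{itemize}
\item For every system, finite horizon and attack budget, adversarial training increases the Lipschitz constant of the estimator by a factor of at most $\frac{\sqrt2}{\pi}\ln n+2$. It increases the $\Hinf$ gain by at most $\sqrt{N+1}$ times this factor (Theorem~\ref{thm:ub}).

\item Nonstationary observable systems attain both bounds up to a factor $\sqrt2+o(1)$ as $n\to\infty$ (Theorem~\ref{thm:lb}). In particular, training against $\ell^2$ attacks can make an estimator of a high-dimensional state arbitrarily more sensitive to $\ell^2$ perturbations.

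\item We give an explicit family of stable stationary systems with three states whose Kalman filters have $\Hinf$ gain at most $8$. The adversarially optimal filters have gain of order $\sqrt N$ at horizon $N$, and their gain is unbounded over the family at infinite horizon (Theorem~\ref{thm:example}). Thus no horizon-independent margin guarantee is possible.

\item For stationary systems at infinite horizon, we show how to restore a fraction $1/M$ of the Kalman margin, for $M\ge2$, at a relative cost in adversarial risk of at most $\min\{6/M,\,54n^3/M^2\}$. The rate $M^{-2}$ is optimal for each fixed $n\ge3$ (Theorem~\ref{thm:repair} and Corollary~\ref{cor:price}).
\end{itemize}

Section~\ref{sec:setup} sets up the problem and gives an optimality condition. Section~\ref{sec:finite} contains the finite-horizon bounds, Section~\ref{sec:stationary} treats stationary systems, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendices.

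\subsection{Related Work}

\textbf{Adversarial training as regularization:}
For a scalar response, $\ell^2$ adversarial training is closely tied to ridge regression \cite{javanmard,ribeiro}. For vector-valued inverse problems, Krainovic, Soltanolkotabi and Heckel \cite{krainovic} show that the optimal symmetric linear denoiser of an isotropic subspace signal is, in the high-dimensional limit, a shrunken projection. They conjecture a singular-value shrinkage formula for general forward operators. In those models the relevant matrices share their singular vectors, and the growth we find comes from the failure of this property. The bounds of \cite{zhang} concern the gap between the two risks of a given estimator, chiefly the Kalman estimator. We know of no earlier system-independent bound on the gain of the trained estimator relative to the nominal one.

\textbf{Margins in estimation and control:}
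Our stationary example is in the spirit of Doyle's example for LQG regulators \cite{doyle}. Mixed $\mathcal H_2/\Hinf$ filters \cite{khargonekar} impose a gain bound by design. Lee et al.\ \cite{lee} study a causal adversary with a budget on its average power, which leads to solutions closely related to $\Hinf$ designs. The adversary of \cite{zhang} instead has a budget on its total energy. Wasserstein distributionally robust filters \cite{kargin} use yet another uncertainty model.

\textbf{Tools from operator theory:}
The logarithm in our bounds is the norm of triangular truncation \cite{kwapien}, whose sharp constant is $1/\pi$ \cite{angelos}. One of our two constructions for restoring the margin is a variant of simultaneous $\Hinf$ and $L^2$ approximation, due to Kaftal, Larson and Weiss \cite{kaftal} and developed by Foias and Frazho \cite{foias}. The other uses the classical bound on an impulse response by twice the sum of its Hankel singular values; see \cite{glover}. We prove the versions we need.

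\section{Adversarially Robust Filters and Their Gains}\label{sec:setup}

\subsection{State Estimation and Stability Margins}

As in \cite{zhang}, consider
\[
x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t,
\]
where $x_t\in\R^n$ and $y_t\in\R^p$. The vectors $x_0\sim\calN(0,\Sigma_0)$, $w_t\sim\calN(0,\Sigma_w)$ and $v_t\sim\calN(0,\Sigma_v)$ are independent, with positive definite covariances. Fix $0\le k\le N$, write $x=x_k$, and stack $y_N,\dots,y_0$ into a vector $Y$. A linear estimator is a matrix $L=[L_0\ \cdots\ L_N]$, acting by $LY=\sum_jL_jy_{N-j}$. For a budget $\varepsilon>0$, its standard and adversarial risks are
\[
\SR(L)=\Ex\norm{x-LY}^2,\qquad
\AR(L)=\Ex\max_{\norm{\delta}\le\varepsilon}\norm{x-L(Y+\delta)}^2 .
\]
Unmarked norms are Euclidean norms for vectors and operator norms for matrices. The Kalman estimator $K$ minimizes $\SR$. The rest of the Pareto boundary is traced out by
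\[
L^\theta=\arg\min_L J_\theta(L),\qquad J_\theta=(1-\theta)\SR+\theta\AR,\qquad 0<\theta\le1,
\]
and $L^1$ is the adversarially robust Kalman estimator.

\begin{definition}
The \emph{Lipschitz constant} of $L$ is $\norm L$. Its transfer function is $L(z)=\sum_jL_jz^j$, and its \emph{$\Hinf$ gain} is $\hnorm L=\sup_{|z|<1}\norm{L(z)}$.
\end{definition}

Write $\int$ for the mean over the unit circle. The identity $LL^\top=\int L(z)L(z)^*$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:norms}
\norm L\le\hnorm L\le\sqrt{N+1}\,\norm L .
\end{equation}

The $\Hinf$ gain is the largest factor by which a sinusoidal or constant sensor offset is amplified in the estimate. It also measures tolerance to dynamic uncertainty. Suppose $L$ is run on a sliding window, and its output feeds back into the measurements through a stable system $\Delta$. By the small-gain theorem \cite{zhou}, the loop is stable for all $\Delta$ with $\hnorm\Delta<r$ if and only if $r\le1/\hnorm L$. We call $1/\hnorm L$ the \emph{margin} of $L$.

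We call the problem \emph{stationary} if $A$ has spectral radius less than one, $\Sigma_0=A\Sigma_0A^\top+\Sigma_w$, and $k=N$. In this case we also allow $N=\infty$. The data are then the entire past, $(L_j)$ and $\delta$ are square summable, and $K$ is the steady-state Kalman filter. Padding a finite-window filter with zeros changes neither its risks nor its gains.

\subsection{The Optimality Condition}

Let $R_L=LL^\top$, and let $P_L$ be the covariance of the error $e_L=x-LY$. For finite $N$ and $S=\Ex YY^\top$, we have $P_L=P_K+(L-K)S(L-K)^\top$. By strong duality for a single quadratic constraint \cite[Appendix B]{boyd}, which is also used in \cite{zhang},
\begin{equation}\label{eq:dual}
\AR(L)=\Ex\,\phi(e_L,R_L),\qquad
\phi(e,R)=\inf_{\mu>\norm R}\big\{\mu\varepsilon^2+e^\top(I-R/\mu)^{-1}e\big\}.
\end{equation}

\begin{lemma}\label{lem:foc}
Let $(x,Y)$ be any finite-dimensional centered Gaussian pair with $S\succ0$, and let $\theta\in(0,1]$.
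\begin{enumerate}
\item[(a)] $J_\theta$ has a unique minimizer, which depends continuously on the covariance of $(x,Y)$.
\item[(b)] Suppose that the covariance of $(x,Y)$ is positive definite and that $L\ne0$. The worst-case perturbation $\delta$ is almost surely unique. With $u=e_L-L\delta$, define
\[
W=(1-\theta)I+\theta\,\Ex[ue_L^\top]P_L^{-1},\qquad
\Lambda=\theta\varepsilon\,\Ex\frac{uu^\top}{\norm{L^\top u}}\succeq0 .
\]
Then $L=L^\theta$ if and only if
\begin{equation}\label{eq:foc}
W(L-K)S+\Lambda L=0 .
\end{equation}
Moreover, $W$ is symmetric and satisfies
\begin{equation}\label{eq:W}
W\succeq I,\qquad W^{-1}\succeq I-R_L/\norm{R_L}.
\end{equation}
\end{enumerate}
\end{lemma}

For $n=1$, condition \eqref{eq:foc} says that $L=KS(S+\lambda I)^{-1}$ for some $\lambda\ge0$, so adversarial training cannot increase the Lipschitz constant. For $n>1$, different directions of the state are shrunk by different amounts, and these directions are orthogonal only with respect to $W$. The matrix $W$ can be badly conditioned. However, \eqref{eq:W} shows that it can be large only in directions where $L$ is close to its maximal gain.

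\section{Gain Bounds at Finite Horizon}\label{sec:finite}

Our first result involves neither the budget nor any property of the system other than its dimension.

\begin{theorem}\label{thm:ub}
For every system, $0\le k\le N<\infty$, $\varepsilon>0$ and $\theta\in(0,1]$,
\[
\norm{L^\theta}\le\Big(\frac{\sqrt2}{\pi}\ln n+2\Big)\norm K,\qquad
\hnorm{L^\theta}\le\sqrt{N+1}\,\Big(\frac{\sqrt2}{\pi}\ln n+2\Big)\hnorm K .
\]
\end{theorem}

The first bound holds for any nondegenerate Gaussian linear inverse problem. In suitable coordinates, \eqref{eq:foc} expresses $W^{1/2}L^\theta$ as an average of triangular truncations of $W^{1/2}K$, and \eqref{eq:W} removes the weight at the cost of a factor $\sqrt2$. Each entry is shrunk by this operation, but cancellations among the entries can be lost. We show next that this really happens.

\begin{theorem}\label{thm:lb}
For every $n\ge6$, $0\le k\le N<\infty$, $\varepsilon>0$ and $\theta\in(0,1]$, there is an observable system with $n$ states, $\Sigma_v$ a multiple of the identity, and $K\ne0$, such that
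\[
\norm{L^\theta}\ge\Big(\frac1\pi\ln n-\frac32\Big)\norm K,\qquad
\hnorm{L^\theta}\ge\sqrt{N+1}\,\Big(\frac1\pi\ln n-\frac32\Big)\hnorm K .
\]
\end{theorem}

The two theorems determine both worst-case ratios up to a factor $\sqrt2+o(1)$ as $n\to\infty$, uniformly in $N$, $k$, $\varepsilon$ and $\theta$. The construction runs Lemma~\ref{lem:foc} backwards. We first choose the two estimators, and then find a system for which they are the nominal and the robust optimum.

\section{Stability Margins of Stationary Filters}\label{sec:stationary}

Theorem~\ref{thm:lb} uses a nonstationary initial condition. Filters that run indefinitely are designed for stationary models, where one might hope for a guarantee that does not depend on the horizon.

\subsection{A Three-State Example}

For $0<\beta<1$, consider the stationary problem with $\varepsilon=1$ and
\begin{equation}\label{eq:example}
A=\begin{bmatrix}0&0&0\\0&0&0\\0&0&1-\beta^2\end{bmatrix},\quad
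C=\begin{bmatrix}1&-\beta&-1\\0&1&0\\0&0&1\end{bmatrix},\quad
\begin{aligned}
\Sigma_0&=\diag(\beta^{-6},\beta^2,\beta^4),\\
\Sigma_v&=\diag(\beta^6,\beta^{-6},\beta^2),\\
\Sigma_w&=\Sigma_0-A\Sigma_0A^\top .
\end{aligned}
\end{equation}
Since $\norm{C^{-1}}\le3$, every observability gramian of this system is at least $I/9$. Let $\AR_N^\star$ denote the infimum of $\AR$ at horizon $N$.

\begin{theorem}\label{thm:example}
There is an absolute constant $c\in(0,1)$ such that the following holds for system \eqref{eq:example} whenever $\beta\le c$ and $1/(c\beta^2)\le N\le\infty$. The Kalman filter satisfies $\hnorm K\le8$, while every linear filter $L$ at horizon $N$ satisfies
\[
\hnorm L\le c/\beta\quad\Longrightarrow\quad\AR(L)\ge(1+c\beta^2)\AR_N^\star .
\]
\end{theorem}

For $c^{-3}\le N<\infty$, taking $\beta=(cN)^{-1/2}$ gives $\hnorm{L^1}\ge\frac18c^{3/2}\sqrt N\,\hnorm K$. Together with Theorem~\ref{thm:ub}, this shows that the worst-case ratio over stationary systems with three states is $\Theta(\sqrt N)$. For $N=\infty$, letting $\beta\to0$ sends the margin of the adversarially optimal filter to zero, while the margin of the Kalman filter stays at least $1/8$.

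The mechanism is as follows. The first sensor reads the first state up to a slowly varying bias, which the third sensor measures. The first row of a good filter therefore subtracts a long average of the third sensor. The adversary pushes the estimate essentially along the top singular direction of $L$, and does more damage when the nominal error in that direction is large. The designer can tilt this direction toward one with smaller error by placing a copy of the average, magnified by a factor of order $1/\beta$, in the second row. This copy has bounded energy, so it is cheap against an $\ell^2$ adversary. But its energy lies in a band of width about $\beta^2$, so its peak gain is of order $1/\beta$.

\subsection{The Price of Restoring the Margin}

In the example, giving up the margin improves the adversarial risk only by a relative amount of order $\beta^2$. We now show that this is typical of stationary problems. Falling back to the Kalman filter does not suffice, since its adversarial risk can be arbitrarily far from optimal. For instance, in the scalar system with $A=0$, $C=1$ and unit variances, $\AR(K)\ge\varepsilon^2/4$ while $\AR(0)=1$.

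\begin{theorem}\label{thm:repair}
Consider a stationary problem with $n$ states and steady-state Kalman filter $K$. For every finite-window filter $F$ and every $\eta\in(0,1]$, there is a stable causal rational filter $L$ such that
\[
\AR(L)\le(1+\eta)^2\AR(F),\qquad
\hnorm L\le\min\Big\{1+\frac1\eta,\ 3n^{3/2}\sqrt{1+\frac1\eta}\Big\}\hnorm K .
\]
\end{theorem}

The theorem applies in particular to the adversarially robust filter at any finite horizon. The resulting $L$ generally has an infinite impulse response. To state the tradeoff, define
\[
\mathcal P_n(M)=\sup\ \frac{\inf\{\AR(L):\hnorm L\le M\hnorm K\}}{\AR_\infty^\star}-1,
\]
where the supremum is over all budgets and all stationary problems with $N=\infty$ and at most $n$ states.

\begin{corollary}\label{cor:price}
For all $n\ge3$ and $M\ge2$, with $c$ as in Theorem~\ref{thm:example},
\[
\frac{c^3}{64M^2}\le\mathcal P_n(M)\le\min\Big\{\frac6M,\ \frac{54n^3}{M^2}\Big\}.
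\]
The upper bound also holds for $n\le2$.
\end{corollary}

\begin{proof}
For the lower bound, take $\beta=c/(8M)$ in Theorem~\ref{thm:example}. For the upper bound, $\AR$ is continuous on square-summable filters, so we can choose a finite-window $F$ with $\AR(F)$ arbitrarily close to $\AR_\infty^\star$. Apply Theorem~\ref{thm:repair} and use $(1+\eta)^2\le1+3\eta$. The choice $\eta=1/(M-1)$ gives $6/M$. The choice $\eta=18n^3/M^2$ gives $54n^3/M^2$ when this $\eta$ is at most one. Otherwise $54n^3/M^2>3\ge6/M$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Adversarial training can multiply the Lipschitz constant of a state estimator by a factor of order $\log n$, and its $\Hinf$ gain by a factor of order $\sqrt N\log n$, and no more. At infinite horizon it guarantees no fraction of the nominal stability margin. For stationary systems the margin can be restored cheaply, but it has to be imposed.

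Several questions remain. Our finite-horizon constants differ by $\sqrt2$. The dimension-free price $\sup_n\mathcal P_n(M)$ is determined only to lie between the orders $M^{-2}$ and $M^{-1}$. Finally, our examples use the general model of \cite{zhang}. They do not satisfy the simplifying assumption of isotropic covariances and scaled orthogonal dynamics that is also considered there, and better guarantees may hold under it.

\begin{thebibliography}{99}
\bibitem{angelos} J.~R. Angelos, C.~C. Cowen, and S.~K. Narayan. Triangular truncation and finding the norm of a Hadamard multiplier. \emph{Linear Algebra Appl.}, 170, 1992.
\bibitem{boyd} S.~Boyd and L.~Vandenberghe. \emph{Convex Optimization}. Cambridge University Press, 2004.
\bibitem{doyle} J.~C. Doyle. Guaranteed margins for LQG regulators. \emph{IEEE Trans. Automat. Control}, 23(4), 1978.
\bibitem{foias} C.~Foias and A.~E. Frazho. Commutant lifting and simultaneous $H^\infty$ and $L^2$ suboptimization. \emph{SIAM J. Math. Anal.}, 23, 1992.
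\bibitem{glover} K.~Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. \emph{Internat. J. Control}, 39(6), 1984.
\bibitem{javanmard} A.~Javanmard, M.~Soltanolkotabi, and H.~Hassani. Precise tradeoffs in adversarial training for linear regression. In \emph{COLT}, 2020.
\bibitem{kaftal} V.~Kaftal, D.~Larson, and G.~Weiss. Quasitriangular subalgebras of semifinite von Neumann algebras are closed. \emph{J. Funct. Anal.}, 107, 1992.
\bibitem{kailath} T.~Kailath, A.~H. Sayed, and B.~Hassibi. \emph{Linear Estimation}. Prentice Hall, 2000.
\bibitem{kargin} T.~Kargin, J.~Hajar, V.~Malik, and B.~Hassibi. Distributionally robust Kalman filtering over finite and infinite horizon. arXiv:2407.18837, 2024.
\bibitem{khargonekar} P.~P. Khargonekar, M.~A. Rotea, and E.~Baeyens. Mixed $\mathcal H_2/\Hinf$ filtering. \emph{Internat. J. Robust Nonlinear Control}, 6, 1996.
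\bibitem{krainovic} A.~Krainovic, M.~Soltanolkotabi, and R.~Heckel. Learning provably robust estimators for inverse problems via jittering. arXiv:2307.12822, 2023.
\bibitem{kwapien} S.~Kwapie\'n and A.~Pe\l czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 34, 1970.
\bibitem{lee} B.~D. Lee, T.~T.~C.~K. Zhang, H.~Hassani, and N.~Matni. Performance-robustness tradeoffs in adversarially robust control and estimation. arXiv:2305.16415, 2023.
\bibitem{madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu. Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}, 2018.
\bibitem{ribeiro} A.~H. Ribeiro, D.~Zachariah, F.~Bach, and T.~B. Sch\"on. Regularization properties of adversarially-trained linear regression. In \emph{NeurIPS}, 2023.
\bibitem{zhang} T.~T.~C.~K. Zhang, B.~D. Lee, H.~Hassani, and N.~Matni. Adversarial tradeoffs in robust state estimation. arXiv:2111.08864, 2021.
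\bibitem{zhou} K.~Zhou and J.~C. Doyle. \emph{Essentials of Robust Control}. Prentice Hall, 1998.
\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:setup}}

\subsection{Proof of Lemma~\ref{lem:foc}}

\textbf{Part (a).} Let $\delta$ be a measurable worst-case perturbation for $L$, and let $D\ne0$. Using the same $\delta$ against $L\pm D$ gives
\[
\tfrac12\big(\AR(L+D)+\AR(L-D)\big)\ge\AR(L)+\Ex\norm{D(Y+\delta)}^2>\AR(L),
\]
because $DY$ is unbounded and $D\delta$ is bounded. Hence $J_\theta$ is strictly convex. It is jointly continuous in $L$ and the covariance of $(x,Y)$, and it satisfies $J_\theta(L)\ge\lambda_{\min}(S)\norm{L-K}_F^2$ and $J_\theta(0)=\Ex\norm x^2$. The minimizer therefore exists and is unique. It stays bounded along any convergent sequence of covariances whose limit has $S\succ0$, and each of its limit points minimizes the limiting objective. This proves continuity.

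\textbf{Part (b).} Write $e=e_L$ and $R=R_L$. Since $P_L\succ0$, the vector $e$ almost surely has a nonzero component in the top eigenspace of $R$. The infimum in \eqref{eq:dual} is then attained at some $\mu>\norm R$, where the Lagrangian is strictly concave in $\delta$. So the maximizer is unique, and
\[
\delta=-L^\top u/\mu,\qquad u=(I-R/\mu)^{-1}e,\qquad\mu=\norm{L^\top u}/\varepsilon .
\]
In particular, $\Lambda=\theta\,\Ex[uu^\top/\mu]$ is finite. By Danskin's theorem and dominated convergence, $\AR$ is differentiable at $L$, with gradient $-2\Ex[u(Y+\delta)^\top]$.

Put $W_1=\Ex[ue^\top]P_L^{-1}$. Since $u$ is a function of $e$ and $(e,Y)$ is Gaussian,
\[
\Ex[uY^\top]=W_1\Ex[eY^\top]=W_1(K-L)S,\qquad\Ex[u\delta^\top]=-\Ex[uu^\top/\mu]\,L .
\]
Hence $\nabla J_\theta(L)=2W(L-K)S+2\Lambda L$, and \eqref{eq:foc} follows from convexity.

We have $\nabla_e\phi=2u$ almost everywhere. Differentiating the Gaussian density therefore shows that $W_1$ is the Hessian at $m=0$ of the smooth function $m\mapsto\frac12\Ex\phi(e+m,R)$. So $W_1$ is symmetric. The function $\phi(e,R)-\norm e^2$ is a maximum of affine functions of $e$, which gives $W_1\succeq I$ and $W\succeq I$.

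For the second inequality in \eqref{eq:W}, let $B=I-R/\norm R$. For every $\mu>\norm R$ we have $B(I-R/\mu)^{-1}B\preceq B$. By \eqref{eq:dual}, for every vector $a$ the function
\[
t\mapsto\phi(e+tBa,R)-t^2a^\top Ba
\]
is an infimum of concave functions, and hence concave. Thus $BW_1B\preceq B$. Since $B^2\preceq B$, also $BWB\preceq B$. This gives $\norm{W^{1/2}B^{1/2}}\le1$, which is equivalent to $B\preceq W^{-1}$. \qed

\section{Proofs from Section~\ref{sec:finite}}

\subsection{Proof of Theorem~\ref{thm:ub}}

We use the following form of the triangular truncation bound \cite{kwapien,angelos}.

\begin{lemma}\label{lem:schur}
Let $X$ be a real matrix with $n$ rows, and let $\lambda_i\ge0$ and $s_j>0$. Then
\[
\Big\lVert\Big(\frac{s_j}{s_j+\lambda_i}X_{ij}\Big)_{ij}\Big\rVert\le\tau_n\norm X,\qquad\tau_n=\frac12+\frac{2+\ln n}{\pi}.
\]
\end{lemma}

\begin{proof}
Order the $\lambda_i$ increasingly. Since
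\[
\frac{s}{s+\lambda}=\int_0^\infty\mathbf 1\{\lambda\le ts\}\,\frac{dt}{(1+t)^2},
\]
it suffices to treat entrywise multiplication by $\mathbf 1\{i\le c_j\}$, where $c_j\in\{0,\dots,n\}$. This equals $\frac12+\frac12\sgn d_{ij}$, where $d_{ij}=c_j-i+\frac12$ is a half-integer with $|d_{ij}|<n$. Let
\[
G(\omega)=\sum_{m=0}^{n-1}\sin\big((m+\tfrac12)\omega\big)=\frac{\sin^2(n\omega/2)}{\sin(\omega/2)}\ge0,\qquad0<\omega<2\pi .
\]
By orthogonality, $\sgn d_{ij}=\frac1\pi\int_0^{2\pi}G(\omega)\sin(d_{ij}\omega)\,d\omega$. The matrix $(\sin(d_{ij}\omega)X_{ij})$ is the imaginary part of $X$ multiplied on both sides by diagonal unitaries, so its norm is at most $\norm X$. The multiplier therefore has norm at most
\[
\frac12+\frac1{2\pi}\int_0^{2\pi}G(\omega)\,d\omega=\frac12+\frac1\pi\sum_{m=0}^{n-1}\frac1{m+1/2}\le\tau_n.\qedhere
\]
\end{proof}

Let $L=L^\theta$, which we may assume is nonzero. The covariance of $(x,Y)$ is positive definite, so Lemma~\ref{lem:foc}(b) applies. Put $\tilde L=W^{1/2}L$, $\tilde K=W^{1/2}K$ and $\tilde\Lambda=W^{-1/2}\Lambda W^{-1/2}$. Condition \eqref{eq:foc} becomes $\tilde LS+\tilde\Lambda\tilde L=\tilde KS$. In orthonormal eigenbases of $\tilde\Lambda$ and $S$, it reads $\tilde L_{ij}=\frac{s_j}{s_j+\lambda_i}\tilde K_{ij}$. By Lemma~\ref{lem:schur},
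\[
\norm{\tilde L}^2\le\tau_n^2\norm W\norm K^2 .
\]
The first inequality in \eqref{eq:W} gives $\norm{\tilde L}^2\ge\norm L^2$. The second gives
\[
\tilde L\tilde L^\top=W^{1/2}R_LW^{1/2}\succeq\norm L^2(W-I),
\]
so $\norm{\tilde L}^2\ge\norm L^2(\norm W-1)$. Adding the two lower bounds yields $2\norm{\tilde L}^2\ge\norm L^2\norm W$. Therefore
\[
\norm L\le\sqrt2\,\tau_n\norm K\le\Big(\frac{\sqrt2}\pi\ln n+2\Big)\norm K .
\]
The $\Hinf$ bound follows from \eqref{eq:norms}. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}

By \eqref{eq:norms}, it suffices to prove the $\Hinf$ inequality. Rescaling the measurements changes the budget without changing either ratio, so we are free to choose $\varepsilon$. Let $m=\lfloor n/2\rfloor\ge3$.

\textbf{Step 1: the two estimators.} Let $H\in\R^{m\times m}$ have entries $H_{ij}=1/(\pi(i-j+\frac12))$. This is a Toeplitz matrix with a symbol of modulus one, so $\norm H\le1$. Put
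\[
\xi=m^{-1/2}(1,\dots,1)^\top,\qquad\Pi=\xi\xi^\top,\qquad\bar K=H(I-\Pi).
\]
Then $\norm{\bar K}\le1$ and $\bar K\Pi=0$. Let $\mathcal T$ keep the entries with $i\ge j$ and set the others to zero. We have
\[
\xi^\top\mathcal T(H)\xi=\frac1{\pi m}\sum_{d=0}^{m-1}\frac{m-d}{d+1/2}\ge\frac1\pi\Big(\sum_{d=0}^{m-1}\frac1{d+1/2}-1\Big)\ge\frac{\ln m}\pi,
\]
while $\norm{\mathcal T(H\Pi)}\le\norm{H\Pi}_F\le1$. Hence $\norm{\mathcal T(\bar K)\xi}\ge\frac1\pi\ln m-1$. The diagonal entries of $\bar K$ are at least $2/\pi-1/\sqrt m>0$, so $\mathcal T(\bar K)$ is invertible.

For $q>1$, let $\bar S=\diag(q^{-2j})$ and $\bar\Lambda=\diag(q^{-2i-1})$, and define $\bar L$ by
\[
\bar L\bar S+\bar\Lambda\bar L=\bar K\bar S .
\]
Thus $\bar L_{ij}=\bar K_{ij}/(1+q^{2(j-i)-1})$, and $\bar L\to\mathcal T(\bar K)$ as $q\to\infty$. Since $m\ge n/3$, we can fix $q$ so that $\bar L$ is invertible and
\begin{equation}\label{eq:Lxi}
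\norm{\bar L\xi}\ge\tfrac1\pi\ln n-1.4 .
\end{equation}

\textbf{Step 2: a static problem with these optima.} We claim that there is $\Sigma\succ0$ such that
\begin{equation}\label{eq:Sigma}
\theta\,\Ex\frac{ee^\top}{\norm{\bar L^\top e}}=\bar\Lambda\qquad\text{for }e\sim\calN(0,\Sigma).
\end{equation}
With $f=\bar L^\top e$, the requirement is $\Ex[ff^\top/\norm f]=\bar L^\top\bar\Lambda\bar L/\theta$. Work in an eigenbasis of the right side, with eigenvalues $\alpha_i>0$. For independent standard normals $g_i$, the function
\[
t\mapsto2\,\Ex\Big(\sum_i\exp(t_i)g_i^2\Big)^{1/2}-\sum_i\alpha_it_i
\]
is differentiable and tends to infinity as $\norm t\to\infty$. At a minimizer, the vector with entries $f_i=\exp(t_i/2)g_i$ satisfies $\Ex[f_i^2/\norm f]=\alpha_i$. The off-diagonal terms vanish by symmetry, which proves the claim.

Let $W_\varepsilon$ and $\Lambda_\varepsilon$ be the matrices of Lemma~\ref{lem:foc}, computed for the estimator $\bar L$ and the error law $\calN(0,\Sigma)$. Since $\norm{u-e}\le\varepsilon\norm{\bar L}$ and $\bar L$ is invertible, dominated convergence and \eqref{eq:Sigma} give $W_\varepsilon\to I$ and $\Lambda_\varepsilon/\varepsilon\to\bar\Lambda$ as $\varepsilon\to0$. Define
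\[
S_\varepsilon=\varepsilon\bar S,\qquad
K_\varepsilon=\bar L+W_\varepsilon^{-1}\Lambda_\varepsilon\bar LS_\varepsilon^{-1},\qquad
P_\varepsilon=\Sigma-(\bar L-K_\varepsilon)S_\varepsilon(\bar L-K_\varepsilon)^\top .
\]
Then $K_\varepsilon\to\bar K$, and $P_\varepsilon\succ0$ for small $\varepsilon$. Let $\bar y\sim\calN(0,S_\varepsilon)$, and let $a$ be $K_\varepsilon\bar y$ plus an independent $\calN(0,P_\varepsilon)$ vector. For estimating $a$ from $\bar y$, the nominal optimum is $K_\varepsilon$. The error of $\bar L$ has covariance $\Sigma$, and \eqref{eq:foc} holds for $\bar L$ by construction.

\textbf{Step 3: spreading one coordinate over the window.} Let $\bar C=I-\Pi+\Pi/\sqrt{N+1}$. Let $V$ be the block column whose block at time $t$ is $\bar C\Pi^t$, for $0\le t\le N$. Then $V^\top V=I$.

Choose $\sigma>0$ so small that the covariance of $(a,\bar y)$ minus $\diag(0,\sigma^2I)$ is positive definite, and let $(a,b)$ be a centered Gaussian pair with this reduced covariance. Put $Y=Vb+v$, where $v\sim\calN(0,\sigma^2I)$ is independent. Then $(a,V^\top Y)$ has the law of $(a,\bar y)$, and $(I-VV^\top)Y$ is independent of it.

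For estimating $a$ from $Y$, the nominal optimum is therefore $K_\varepsilon V^\top$. Since $V^\top\Ex[YY^\top]=S_\varepsilon V^\top$, condition \eqref{eq:foc} holds for $\bar LV^\top$, which is thus the minimizer of $J_\theta$.

The only nonzero block of $\bar KV^\top$ is $\bar K$, so $\hnorm{\bar KV^\top}\le1$. The blocks of $\bar LV^\top$ sum to $\bar L(I-\Pi+\sqrt{N+1}\,\Pi)$, so $\hnorm{\bar LV^\top}\ge\sqrt{N+1}\,\norm{\bar L\xi}$. By \eqref{eq:Lxi}, we can fix $\varepsilon$ so small that $K_\varepsilon\ne0$ and
\begin{equation}\label{eq:strict}
\hnorm{\bar LV^\top}>\sqrt{N+1}\,\Big(\frac1\pi\ln n-\frac32\Big)\hnorm{K_\varepsilon V^\top}.
\end{equation}

\textbf{Step 4: a state-space realization.} For $\kappa>0$, take
\[
x_0=(a,\kappa b),\quad A=\diag(I_m,\Pi),\quad C=[\,0\ \ \bar C/\kappa\,],\quad\Sigma_w=\kappa^4I,\quad\Sigma_v=\sigma^2I .
\]
If $n$ is odd, append an independent unmeasured state with zero dynamics and initial variance $\kappa^2$. As $\kappa\to0$, the covariance of $(x_k,Y)$ converges to that of $((a,0),Vb+v)$. The optima of this limiting problem are those of Step 3 with zero rows appended.

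By Lemma~\ref{lem:foc}(a), the strict inequality \eqref{eq:strict} carries over to $L^\theta$ and $K$ for small $\kappa$. It also survives a small perturbation of $(A,C)$. Observable pairs are dense, so the system can be made observable. \qed

\section{Proofs from Section~\ref{sec:stationary}}

\subsection{Proof of Theorem~\ref{thm:example}}

All implied constants are absolute, and $\beta$ is small. Shift time so that the current time is $0$, and index the data by lag. Superscripts denote coordinates. Put $\rho=1-\beta^2$, and write
\[
x^{(2)}_t=\beta\xi_t,\qquad x^{(3)}_t=\beta^2\zeta_t,\qquad y^{(3)}_t=\beta\nu_t .
\]
Here $\xi$ is unit white noise, $\zeta$ is a unit-variance autoregression with coefficient $\rho$, and $\nu_t$ is $\beta\zeta_t$ plus independent unit white noise. The other two measurements are
\[
y^{(1)}_t=x^{(1)}_t-\beta^2(\xi_t+\zeta_t)+v^{(1)}_t,\qquad y^{(2)}_t=\beta\xi_t+v^{(2)}_t .
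\]

\textbf{Step 1: the Kalman filter.} We have $y_t=(-1,0,1)^\top x_t^{(3)}$ plus white Gaussian noise that is independent of $x^{(3)}$. The numbers $\omega^\top y_t$ are therefore sufficient for $x^{(3)}$, where $\omega$ minimizes the noise variance subject to $\omega_3-\omega_1=1$. The choice $(0,0,1)$ has noise variance $\beta^2$. Hence $\beta^{-6}(\omega_1^2+\omega_2^2)\le\beta^2$, and $\norm\omega\le2$.

The Kalman estimate obeys $\hat x^{(3)}_t=\rho(1-k_t)\hat x^{(3)}_{t-1}+k_t\,\omega^\top y_t$ with $0<k_t<1$. Its weights on the numbers $\omega^\top y_t$ are nonnegative and sum to at most one. So the third row of $K$ has gain at most $2$.

Given the data and the sequence $x^{(3)}$, the conditional mean of $(x_0^{(1)},x_0^{(2)})$ is $G\,(y_0^{(1)}+x_0^{(3)},\,y_0^{(2)})^\top$ for a fixed $2\times2$ matrix $G$. The choice $\diag(1,0)$ has mean squared error at most one. Since $x_0^{(1)}$ and $v_0^{(2)}$ have variance $\beta^{-6}$, this forces $\norm{G-\diag(1,0)}_F\le\beta^3$, so $\norm G\le2$. By the tower property, the Kalman estimate is obtained by replacing $x_0^{(3)}$ with $\hat x_0^{(3)}$. The first two rows of $K$ thus have gain at most $2(1+2)=6$, and $\hnorm K\le8$ at every horizon.

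\textbf{Step 2: an auxiliary average.} The covariance operator of $\nu=(\nu_0,\nu_{-1},\dots)$ is $T=I+\beta^2(\rho^{|i-j|})_{ij}$, and $I\preceq T\preceq3I$. The vector $h=\Ex[\zeta_0\nu]=(\beta\rho^j)_j$ satisfies $\frac12\le\norm h^2\le1$. Let $\gamma=\sqrt{2/\pi}$. For $g\in\ell^2$, put
\[
X(g)=\xi_0+\zeta_0-\ip g\nu,\qquad\Psi(g)=\norm g^2+2\gamma\big(\Ex X(g)^2\big)^{1/2}.
\]
Let $f$ minimize $\Psi$, and write $q=\norm f^2$, $s^2=\Ex X(f)^2$ and $\Psi_\star=q+2\gamma s$. We have $s\ge1$ because $\xi_0$ is independent of $(\zeta_0,\nu)$, and $s\le\sqrt2$ because $\Psi(f)\le\Psi(0)$. The first-order condition is
\begin{equation}\label{eq:f}
f=\frac\gamma s(h-Tf),\qquad\text{that is,}\qquad f=\Big(T+\frac s\gamma I\Big)^{-1}h .
\end{equation}
It follows that $\frac17\le\norm f\le\frac12$.

By \eqref{eq:f}, $f$ is the impulse response of the steady-state Kalman filter for $\zeta_t$, given $\beta\zeta_t$ plus white noise of variance $1+s/\gamma\ge2$. The prediction variance of that filter is at most one, so
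\begin{equation}\label{eq:geom}
f_j=f_0r^j,\qquad0<f_0\le\beta/2,\qquad0<r=\rho(1-\beta f_0)<\rho .
\end{equation}

\textbf{Step 3: a lower bound for filters of small gain.} Let $L$ be any filter, at any horizon, with $\AR(L)\le2$. We show that
\begin{equation}\label{eq:lower}
\AR(L)\ge1+\beta^2(\Psi_\star+1)-\beta^3\hnorm L-O(\beta^3).
\end{equation}
Group the columns by sensor, as $L=[L^{(1)}\ L^{(2)}\ L^{(3)}]$. Let $E$ have a single entry $1$, in row one and at lag zero. The error $e_L$ is a sum of independent terms, two of which are $(E-L^{(1)})x^{(1)}$ and $-L^{(2)}v^{(2)}$. Since $\SR(L)\le2$, the filter $L'=[E\ 0\ L^{(3)}]$ satisfies $\norm{L-L'}_F=O(\beta^3)$.

Let $\chi=\sgn X(f)$, and use the attack
\[
\delta=-\chi\,\big(\sqrt{1-\beta^2q}\;\mathbf e_0,\ 0,\ \beta f\big),
\]
where $\mathbf e_0$ is the unit vector at lag zero. This attack has norm one. Let $u$ and $u'$ be the errors of $L$ and $L'$ under it.

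Each $\psi\in\{\chi,\xi_0\}$ has mean zero and variance one, and is independent of $x^{(1)}$ and $v^{(2)}$. The sequences $y^{(1)}-x^{(1)}$ and $y^{(2)}-v^{(2)}$ have covariance operators of norm $O(1)$. Hence $\Ex[\psi y^{(1)}]$ and $\Ex[\psi y^{(2)}]$ have $\ell^2$ norm $O(1)$, and
\begin{equation}\label{eq:close}
\norm{\Ex[\psi(u-u')]}=O(\beta^3).
\end{equation}
If $g_1$ and $g_2$ are the first two rows of $L^{(3)}$, then
\begin{align*}
u_1'&=\beta^2(\xi_0+\zeta_0)-v_0^{(1)}-\beta\ip{g_1}\nu+\chi\big(\sqrt{1-\beta^2q}+\beta\ip{g_1}f\big),\\
u_2'&=\beta\xi_0-\beta\ip{g_2}\nu+\chi\beta\ip{g_2}f .
\end{align*}
For any centered $Z$ that is jointly Gaussian with $X(f)$, we have $\Ex[\chi Z]=\frac\gamma s\Ex[X(f)Z]$. Together with \eqref{eq:f}, this gives
\[
\Ex[\chi\nu]=f,\qquad\Ex[\chi\xi_0]=\gamma/s\le1,\qquad\Ex[\chi(\xi_0+\zeta_0)]=\gamma s+q .
\]
The terms involving $g_1$ therefore cancel, and
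\[
\Ex[\chi u_1']=1+\tfrac12\beta^2\Psi_\star+O(\beta^4),\qquad\Ex[\xi_0u_2']\ge\beta-\beta|\ip{g_2}f| .
\]
By \eqref{eq:geom}, $\ip{g_2}f$ is $f_0$ times an entry of $L(r)$. So $|\ip{g_2}f|\le\frac\beta2\hnorm L$. Finally,
\[
\AR(L)\ge\Ex u_1^2+\Ex u_2^2\ge\big(2\Ex[\chi u_1]-1\big)+\big(2\beta\,\Ex[\xi_0u_2]-\beta^2\big),
\]
and \eqref{eq:lower} follows from \eqref{eq:close}.

\textbf{Step 4: a better filter.} Let $\bar f$ be $f$ truncated to lags at most $N$, and let $\bar q=\norm{\bar f}^2$. By \eqref{eq:geom}, $\norm{f-\bar f}\le\exp(-\beta^2N)$. For $t\in(0,1]$, let $L$ have the rows
\[
(\mathbf e_0,\,0,\,\beta\bar f),\qquad(0,\,0,\,-t\bar f),\qquad0 .
\]
Its nominal errors are
\[
e_1=\beta^2X(\bar f)-v_0^{(1)},\qquad e_2=\beta\big(\xi_0+t\ip{\bar f}\nu\big),\qquad e_3=\beta^2\zeta_0 .
\]
Put $\sigma^2=1+\beta^2\bar q$, $\alpha=t\beta\bar q/\sigma$ and $\tau=t\sqrt{\bar q}/\sigma\le t/2$. Applying Gram--Schmidt to the first two rows shows that every attacked error has the form
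\[
u=(e_1-\sigma a,\ e_2+\alpha a+\tau b,\ e_3),\qquad a^2+b^2\le1 .
\]
Let $\kappa=1/(1-\tau^2)=1+O(t^2)$. By Cauchy--Schwarz, $(w+\tau b)^2\le\kappa w^2+b^2$ for every real $w$. Also $\sigma^2a^2+b^2\le\sigma^2$. Therefore
\[
\norm u^2\le\sigma^2+2|\sigma e_1-\kappa\alpha e_2|+\kappa(e_2^2+\alpha^2)+e_1^2+e_3^2 .
\]
Write $\epsilon=t^2+\beta+\exp(-\beta^2N)$. Up to a term of $L^2$ norm $O(\beta^2\epsilon)$, the variable $\sigma e_1-\kappa\alpha e_2$ equals $\beta^2(X(f)-tq\xi_0)$. The standard deviation of $X(f)-tq\xi_0$ is
\[
(s^2-2tq+t^2q^2)^{1/2}\le s-tq/s+O(t^2).
\]
Moreover, $\kappa(\Ex e_2^2+\alpha^2)=\beta^2(1+O(t^2))$ and $\Ex[e_1^2+e_3^2]=O(\beta^4)$. Taking expectations and using $2\gamma q/s\ge1/50$, we obtain
\begin{equation}\label{eq:upper}
\AR_N^\star\le1+\beta^2\big(\Psi_\star+1-t/50+O(\epsilon)\big).
\end{equation}

\textbf{Step 5: comparison.} First fix a small absolute $t$, and then a small absolute $c$. For $\beta\le c$ and $N\ge1/(c\beta^2)$, inequality \eqref{eq:upper} gives
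\[
\AR_N^\star\le1+\beta^2(\Psi_\star+1-t/100)\le3/2 .
\]
If $\AR(L)>2$, the claim is immediate. If $\AR(L)\le2$ and $\hnorm L\le c/\beta$, then \eqref{eq:lower} gives
\[
\AR(L)-\AR_N^\star\ge\beta^2\big(t/100-O(c)\big)\ge2c\beta^2\ge c\beta^2\AR_N^\star.\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:repair}}

The first step replaces the adversarial risk by a weighted mean squared error whose weight is well conditioned. Write $\Phi(P,R)=\Ex\phi(e,R)$ for $e\sim\calN(0,P)$.

\begin{lemma}\label{lem:weight}
Let $P,R\succeq0$ with $R\ne0$, and let $\eta>0$. There is a matrix $W$ with $I\preceq W\preceq(1+1/\eta)I$ such that
\[
\Phi(P',R')\le(1+\eta)^2\Phi(P,R)
\]
for all $P',R'\succeq0$ with $\tr(WP')\le\tr(WP)$ and $R'\preceq(1+\eta)R$.
\end{lemma}

\begin{proof}
Let $\mu_0=(1+\eta)\norm R$, and define $\phi_\eta(e)$ by restricting the infimum in \eqref{eq:dual} to $\mu\ge\mu_0$. Replacing $\mu$ by $(1+\eta)\mu$ in \eqref{eq:dual} shows that
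\begin{equation}\label{eq:sandwich}
\phi(e,R')\le(1+\eta)\phi(e,R),\qquad\phi(e,R)\le\phi_\eta(e)\le(1+\eta)\phi(e,R).
\end{equation}
Let $Q_t=R(tI-R)^{-2}$. Then $(I-R/\mu)^{-1}=I+\int_\mu^\infty Q_t\,dt$, and $e^\top Q_te$ is nonincreasing in $t$. Hence
\[
\phi_\eta(e)=\norm e^2+\mu_0\varepsilon^2+\int_{\mu_0}^\infty\min\{\varepsilon^2,e^\top Q_te\}\,dt .
\]
For $e\sim\calN(0,P')$, the variable $e^\top Q_te$ has the law of $g^\top Q_t^{1/2}P'Q_t^{1/2}g$, where $g$ is standard normal. The latter expression is linear in $P'$. Let $\mathcal E_t$ be the event that it is less than $\varepsilon^2$ when $P'=P$. Concavity of $\min\{\varepsilon^2,\cdot\}$ gives
\[
\Ex_{P'}\phi_\eta\le\Ex_P\phi_\eta+\tr\big(W(P'-P)\big),\qquad
W=I+\int_{\mu_0}^\infty Q_t^{1/2}\,\Ex[\mathbf 1_{\mathcal E_t}gg^\top]\,Q_t^{1/2}\,dt .
\]
We have $I\preceq W\preceq(I-R/\mu_0)^{-1}\preceq(1+1/\eta)I$. Combining these bounds with \eqref{eq:sandwich} proves the lemma.
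\end{proof}

If $F=0$ or $K=0$, take $L=0$. Otherwise, let $W$ be given by Lemma~\ref{lem:weight} for $(P_F,R_F)$, and let a tilde denote left multiplication by $W^{1/2}$. Let $S(z)\succeq\Sigma_v$ be the spectral density of $y$. By orthogonality, every causal filter $L$ satisfies
\[
P_L=P_K+\int(L-K)S(L-K)^* .
\]
Put $\kappa=\hnorm{\tilde K}\le\sqrt{1+1/\eta}\,\hnorm K$. Since $\hnorm L\le\hnorm{\tilde L}$, it suffices to find a stable rational $\tilde L$ such that
\begin{enumerate}
\item[(i)] $\int\tr(\tilde L-\tilde K)S(\tilde L-\tilde K)^*\le\int\tr(\tilde F-\tilde K)S(\tilde F-\tilde K)^*$,
\item[(ii)] $\int\tilde L\tilde L^*\preceq(1+\eta)\int\tilde F\tilde F^*$,
\item[(iii)] $\hnorm{\tilde L}\le\kappa\min\{\sqrt{1+1/\eta},\,3n^{3/2}\}$.
\end{enumerate}
We give one construction for each term of the minimum.

\textbf{First construction} (compare \cite{kaftal,foias}). Let $Z$ be the real matrix polynomial with $Z(0)$ symmetric and
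\[
Z+Z^*=\eta\kappa^{-2}\tilde F\tilde F^*\qquad\text{on the unit circle}.
\]
By harmonicity, $Z+Z^*\succeq0$ on the closed disc. So $G=(I+Z)^{-1}$ is stable and rational, with $\hnorm G\le1$. Define
\[
\tilde L=G(Z\tilde K+\tilde F).
\]
Then $\tilde L-\tilde K=G(\tilde F-\tilde K)$, which gives (i). On the unit circle,
\begin{align*}
\tilde L\tilde L^*&\preceq G\big[(1+1/\eta)\kappa^2ZZ^*+(1+\eta)\tilde F\tilde F^*\big]G^*\\
&=(1+1/\eta)\kappa^2\,G(ZZ^*+Z+Z^*)G^*=(1+1/\eta)\kappa^2(I-GG^*).
\end{align*}
Hence $\hnorm{\tilde L}\le\kappa\sqrt{1+1/\eta}$. Finally,
\[
\int GG^*\succeq(I+Z(0))^{-2}\succeq I-2Z(0),\qquad2Z(0)=\eta\kappa^{-2}\int\tilde F\tilde F^*,
\]
so integrating the pointwise bound gives (ii).

\textbf{Second construction.} Minimize the left side of (i) over square-summable causal filters subject to $\int\tilde L\tilde L^*\preceq\int\tilde F\tilde F^*$. A minimizer exists by weak compactness, and it satisfies (i) and (ii).

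Its rows along the kernel of $\int\tilde F\tilde F^*$ vanish. On the orthogonal complement of this kernel, the zero filter is strictly feasible, so the constraint has a positive semidefinite Lagrange multiplier. Choose an orthonormal eigenbasis of the multiplier. Each remaining row $\ell$ of $\tilde L$ then minimizes
\[
\int(\ell-k)S(\ell-k)^*+\lambda\int\ell\ell^*
\]
for some $\lambda\ge0$, where $k$ is the corresponding row of $\tilde K$. If $\lambda=0$, then $\ell=k$.

If $\lambda>0$, take the spectral factorization $S+\lambda I=\psi\psi^*$, with $\psi$ and $\psi^{-1}$ stable and rational \cite{kailath}. Completing the square gives
\[
\ell=k-\lambda\,m\,\psi^{-1},\qquad m=[k\psi^{-*}]_+,
\]
where $[\cdot]_+$ keeps the nonnegative powers of $z$. Also $\hnorm{\psi^{-1}}\le\lambda^{-1/2}$.

The steady-state Kalman filter has the form $\hat x_t=\mathcal A\hat x_{t-1}+By_t$, with $\mathcal A$ a stable $n\times n$ matrix. So $k_j=a^\top\mathcal A^jB$ for some vector $a$. Since $\psi^{-*}$ contains only nonpositive powers of $z$, it follows that $m_j=a^\top\mathcal A^jB'$ for some matrix $B'$. The block Hankel matrix $(m_{i+j})_{i,j\ge0}$ therefore has rank at most $n$. Up to the order of its columns, it is a submatrix of the multiplication operator of $k\psi^{-*}$, so its norm is at most $\kappa\lambda^{-1/2}$. Its nuclear norm is thus at most $n\kappa\lambda^{-1/2}$.

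The nuclear norm bounds both $\sum_j\norm{m_{2j}}$ and $\sum_j\norm{m_{2j+1}}$, which are the sums along the main block diagonal and the adjacent one. Hence $\hnorm m\le2n\kappa\lambda^{-1/2}$, and
\[
\hnorm\ell\le(2n+1)\kappa\le3n\kappa .
\]
Every row is stable and rational, and there are at most $n$ rows. Therefore $\hnorm{\tilde L}\le3n^{3/2}\kappa$. \qed

\end{document}
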